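# The Necessity of Structured Codes for High-SNR Secrecy: Converse Tools and Applications to Two-User Gaussian Channels

Claude

*Autonomous unpublished manuscript*

### Abstract

With lattice codes, a cooperative jammer can support a secrecy rate that grows with the power $P$, whereas the known Gaussian schemes saturate. In this work, we prove that for constant real channel gains this difference is inherent. Suppose first that either transmitter uses a Gaussian random code, with any fixed number of independent layers and any binning and linear precoding chosen before the codewords are drawn. The other transmitter may use an arbitrary code adapted to these codewords. We determine in closed form the largest secrecy rate attainable with unlimited power, and it is finite. We then turn to arbitrary codes. A positive secure degree of freedom forces large peaks in the Fourier transform of the jamming distribution. A rate of $(1-o(1))\frac14\log_2P$ forces, at every blocklength, a coset code over a nested pair of *approximate* lattice codes, i.e., sets with small sumsets, up to $o(\log P)$ bits per channel use. Finally, consider the multiple access wiretap channel, or the jammer channel with transmitter randomization rate at most $\Delta$. There, a scheme of length $n$ within $\Delta\ge1$ bits of the high-SNR bound is within $O(\Delta\log(2n\Delta))$ bits per channel use of a *true* lattice code, regardless of the power.

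## I. INTRODUCTION

The wiretap channel of Wyner [1] and of Csiszár and Körner [2] shows that channel noise can replace a secret key. In the Gaussian case, the secrecy capacity remains bounded as the power grows [3]. A second transmitter can raise it by jamming the eavesdropper [4], [5], but the rates obtained there with Gaussian noise and Gaussian codebooks are also bounded.

He and Yener [6] removed this saturation with lattice codes, and obtained a positive secure degree of freedom for every fully connected channel that is not degraded. Using real interference alignment [7], Xie and Ulukus [8] found the optimal value for almost all gains: $1/2$ with one jammer, and $2/3$ for the two-user multiple access wiretap channel. They also attained $1/2$ without knowing the eavesdropper's gains [9]. Finer approximations appear in [10], [11].

These results establish that structure is sufficient. The question that motivates [6], and the wider case for structured codes [12], [13], is whether its advantage is *inherent*. A comparison of two achievable rates cannot decide this. Indeed, [6, Remark 11] leaves open whether a layered Gaussian scheme could imitate the lattice schemes. It is also conceivable that structure at one node would be enough, or that some optimal code has no additive structure at all.

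*The first contribution of this work is the exact limit of secrecy when even one of the two nodes uses a Gaussian random code.*

The other node may inspect the codebook, reuse it, or build any code around it. With cross gains $\sqrt a$ and $\sqrt b$, the largest secrecy rate over all powers and all numbers of layers is
$$\frac12\log_2\frac{\max\{1,ab\}}{\min\{1,ab,b\}}.$$
The layers are independent, their number is fixed as the blocklength grows, and the law of their indices does not depend on the codewords. The proof shows that no signal can be aligned with such a code.

*The second contribution of this work is a set of inverse theorems, which recover structure from the secrecy rate of an arbitrary code.*

Every jammer that supports a positive secure degree of freedom has Fourier peaks far above a Gaussian background. Every scheme that attains $1/2$ is a coset code over two nested approximate lattice codes. One accounts for alignment at the eavesdropper, as in [6], [8], and the other for alignment at the receiver, as in [9]. Under the further conditions of Theorem 5, both nodes must use the same true lattice code, up to a small correction. For a constant gap, this last statement is informative at all blocklengths $n=P^{o(1)}$.

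The closest earlier converse for random codes that we know is [14], which treats interference networks in which *all* encoders are random. Our argument uses the small Fourier coefficients of random sets, as in random Cayley graphs [15] and small-bias masking [16]. Sumset inequalities were used to bound degrees of freedom in [17], [18]. Here we apply them to the slack in the converse of [8] in order to describe the codes themselves. We rely on results of Green, Manners and Tao [19] and of Raghavan [20].

Section II presents the tools. Section III gives the channel model and the main results. Section IV treats Gaussian random codes and Section V treats near-optimal schemes. Section VI concludes the paper. The longer proofs are in the appendices.

## II. RESULTS ON RANDOM AND STRUCTURED CODES

Logarithms are to base 2. $Z$ denotes a standard Gaussian vector in $\mathbf R^n$, independent of everything else. Rounding $\lfloor\cdot\rfloor$ is coordinatewise.

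### A. Gaussian Random Codes

Let $G$ be a nondegenerate Gaussian vector independent of $X$. By degradedness, $I(X;\alpha X+G)$ is a nondecreasing function of $|\alpha|$, and hence so is $h(\alpha X+G)$. It follows that
$$0\le h(X+sG)-h(X+G)\le n\log s,\qquad s\ge1. \tag{1}$$

*Definition 1:* An $(M,B)$ *Gaussian random code* of length $n$ is a signal
$$J=G_0+\sum_{j=1}^M c_j(V_j). \tag{2}$$
Each index $V_j$ takes at most $2^{Bn}$ values. The joint law of $V=(V_1,\dots,V_M)$ is arbitrary, but is fixed before the codewords are drawn. The codewords $c_j(i)\sim\mathcal N(0,\Sigma_j)$ are independent, $G_0\sim\mathcal N(0,\Sigma_0)$ is fresh artificial noise, and $\operatorname{tr}\Sigma_j\le Bn$ for all $j$.

Dependent indices allow for superposition coding and binning. General covariances allow for power control, time sharing and linear precoding across time. All entropies are computed for a given realization of the codewords.

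*Theorem 1:* Fix $M$, $B$ and real numbers with $|\alpha|\le|\alpha'|$ and $|\beta|\le|\beta'|$. There are constants $c,n_0$ such that every $(M,B)$ Gaussian random code of length $n\ge n_0$ has the following property with probability at least $1-2^{-n^2}$. Simultaneously for all $X$ independent of $(V,G_0)$ with $E\|X\|^2\le n^2$,
$$h(\alpha X+\beta J+Z)\le h(\alpha'X+\beta'J+Z)+c\,n^{7/8}\log n. \tag{3}$$

*Proof:* See Appendix A. ∎

*Remark 1:* The law of $X$ may depend on the codewords. Lattice codes violate (3), since raising a gain to a value at which two lattices align can *lower* the entropy by an amount of order $n\log P$. □

For every codebook and every $X$ of finite energy, (3) holds with the cruder error $O(n)$. Indeed,
$$h(\alpha X+\beta J+Z)\le h(\alpha X+Z)+H(V)+I(G_0;\beta G_0+Z)\le h(\alpha'X+\beta'J+Z)+O(n). \tag{4}$$

### B. Approximate Lattice Codes

In this subsection, random vectors take values in $\mathbf Z^n$ and have finite entropy. For $Y$ independent of $(W,X)$, define the leakage of $X$ under the mask $Y$ by
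$$\ell(X,Y)=I(X;X+Y)=H(X+Y)-H(Y),\qquad \ell(X,Y|W)=H(X+Y|W)-H(Y).$$
A finite set in an argument of $\ell$ stands for an independent vector uniform on that set. For independent $X,Y,U$, the Kaimanovich–Vershik inequality [21] reads
$$H(X+Y+U)-H(Y+U)\le\ell(X,Y). \tag{5}$$
Since adding an independent vector cannot lower entropy, we obtain
$$\ell(X,U|W)\le\ell(X,Y|W)+\ell(Y,U),\qquad H(X|W)\le H(Y)+\ell(X,Y|W). \tag{6}$$

*Definition 2:* A finite nonempty set $\Gamma\subset\mathbf Z^n$ is a *$k$-approximate lattice code* if $|\Gamma\pm\Gamma|\le2^k|\Gamma|$. A *lattice code of rank $m$* is a set $\{\mathbf Gz:z\in\mathbf Z^m\cap\mathcal K\}$, where $\mathbf G$ is an $n\times m$ integer matrix and $\mathcal K$ is a symmetric convex body.

The first property, with $k=n$, is what the representation theorem of [6] provides for nested lattice codes. In the second, the rank may exceed $n$. For example, a superposition of $M$ lattice layers has rank $Mn$.

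If $\Gamma$ is a subgroup of a finite group, $\ell(X,\Gamma)$ is the entropy of the coset of $X$, and $\ell(\Gamma,X)$ is the entropy that $X$ lacks to be uniform within its coset. We therefore read a small $\ell(X,\Gamma)$ as "$X$ lies in a coset of $\Gamma$", and a small $\ell(\Gamma,X)$ as "$X$ is $\Gamma$-periodic". The constants in the next three lemmas are absolute.

*Lemma 1:* If $\Gamma$ is a $k$-approximate lattice code and $\ell(X,\Gamma)\le k$, then $X-T\in\Gamma-\Gamma$ for some function $T$ of $X$ with $H(T)\le5k$.

*Lemma 2:* Suppose that $W$ is finite-valued and $\ell(X,Y|W)\le d$, where $d\ge1$. For every integer $m\ge1$, there are $k=O(2^md+H(Y)/m)$ and a $k$-approximate lattice code $\Gamma$ such that $\ell(X,\Gamma|W)\le k$ and $\ell(\Gamma,Y)\le k$.

*Lemma 3:* Suppose that $\ell(A_1,A_2)\le k$ and $\ell(A_2,A_1)\le k$, where $k\ge1$. There are $\kappa=O(k\log 2k)$, a lattice code $\mathcal P$ of rank at most $\kappa$, and functions $T_j$ of $A_j$ such that
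$$A_j-T_j\in\mathcal P,\qquad H(T_j)\le\kappa,\qquad H(A_j-T_j)\ge\log|\mathcal P|-\kappa,\qquad j=1,2. \tag{7}$$

*Proof:* The three lemmas are proved in Appendix B. ∎

## III. THE GAUSSIAN WIRETAP CHANNEL WITH A COOPERATIVE JAMMER

### A. System Model and Metric

We use the scaled model of [6, (16)], with the sign moved to the intended receiver. Over $n$ channel uses, the receiver and the eavesdropper observe
$$Y_1=X_1+\lambda X_2+\sqrt b\,Z_1,\qquad Y_2=X_1+X_2+Z_2, \tag{8}$$
where $a,b>0$ and $\lambda=\pm\sqrt{ab}$. The inputs satisfy $E\|X_j\|^2\le nP$, with $P\ge4$. We write $L=\frac12\log P$.

A *scheme* of length $n$ consists of two independent pairs $(W_1,X_1)$ and $(W_2,X_2)$, with $W_1,W_2$ finite-valued. With $W=(W_1,W_2)$, its rate is
$$R=\frac1n\left[I(W;Y_1)-I(W;Y_2)\right]. \tag{9}$$
In a *jamming scheme*, $W_2$ is constant. By Fano's inequality, reliable and weakly secret codes of rate $R_e$ are schemes with $R\ge R_e-o(1)$ as $n\to\infty$. The $n$-letter input distributions of [6, Theorem 2], which are used under an outer wiretap code, correspond to $W_1=X_1$. The secure degree of freedom is $\limsup_{P\to\infty}R_e/L$.

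### B. Relationship with Other Wiretap Channels

A general scheme models the multiple access wiretap channel, and $R$ is its sum rate. The converse of [8] gives $R\le2L/3+O(1)$ in general and $R\le L/2+O(1)$ for jamming schemes. In the interference channel with confidential messages, each user sees the other as a jammer. Hence the bounds for jamming schemes apply to each individual rate.

### C. Main Results

*Theorem 2:* Define
$$R_G=\frac12\log\frac{\max\{1,ab\}}{\min\{1,ab,b\}}. \tag{10}$$

1) Fix $M$, $B$ and $P$. Let one of the two nodes use an $(M,B)$ Gaussian random code. Suppose its message takes at most $2^{Bn}$ values, and the joint law of its message and indices is fixed before the codewords are drawn. For large $n$, with probability at least $1-2^{-n}$, every choice of the other node's scheme satisfies
$$R\le R_G+O(n^{-1/8}\log n).$$

2) With enough power, every secrecy rate below $R_G$ is achievable on the jammer channel with Gaussian random codes at both nodes.

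*Remark 2:* $R_G$ does not depend on $M$, $B$ or $P$. The number of layers may therefore grow with the power, as it does in [6], and the secure degree of freedom is still zero. For the codes of Definition 1, this answers [6, Remark 11] in the negative. The restriction on the index law is needed, because a Gaussian codebook of high enough rate contains a close copy of any given lattice code. □

The remaining theorems concern arbitrary input distributions. In them, $c$ denotes a constant that depends only on $a$ and $b$.

*Theorem 3:* Consider a jamming scheme of any length $n$. Choose any nondegenerate Gaussian vectors $G_j\sim\mathcal N(0,\Sigma_j)$, $j=1,\dots,m$, independent of $X_2$, with $\operatorname{tr}\Sigma_j\le nP$. Then there is $\xi\in\mathbf R^n$ such that
$$\left|Ee^{\mathrm i\xi\cdot X_2}\right|^2e^{-\|\xi\|^2}\ \ge\ 2^{\,nR/2-c(n+m\log 2nL)}\sum_{j=1}^m2^{-I(X_2;X_2+G_j)}e^{-\xi^T\Sigma_j\xi}. \tag{11}$$

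*Proof:* See Appendix C. ∎

*Remark 3:* The sum in (11) describes a diffuse background. For a Gaussian codebook of rate $r$ and power $P$, the mean of $|Ee^{\mathrm i\xi\cdot X_2}|^2$ is at most $e^{-P\|\xi\|^2}+2^{-nr}$, which has this shape. If $R\ge dL$ and $m$ is fixed, the jammer must exceed every such background by a factor $P^{n(d/4-o(1))}$. A lattice does so at points of its dual. □

From here on, $A_j=\lfloor X_j\rfloor$ denotes the input at the resolution of the noise.

*Theorem 4:* Consider a jamming scheme of any length $n$ with $R\ge L/2-\Delta$, where $1\le\Delta\le L/4$. Put $k=c\,nL/\log(L/\Delta)$. There are $k$-approximate lattice codes $\Lambda$ and $\Lambda_c$ with the following properties.

1) The jamming signal lies in a coset of $\Lambda$ and is $\Lambda_c$-periodic, and the two codes are nested:
$$\ell(A_2,\Lambda)\le k,\qquad\ell(\Lambda_c,A_2)\le k,\qquad\ell(\Lambda_c,\Lambda)\le k.$$

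2) The transmitted signal is $\Lambda$-periodic, and given the message it lies in a coset of $\lambda\Lambda_c$:
$$\ell(\Lambda,A_1)\le k,\qquad\ell(A_1,\lfloor\lambda\Lambda_c\rfloor\,|\,W)\le k.$$

3) The sizes satisfy $\log|\Lambda_c|-k\le nL/2\le\log|\Lambda|+k$ and $\log|\Lambda|-\log|\Lambda_c|\le nL/2+k$.

4) The expansion of the two codes under the gain $\lambda$ accounts for the secrecy rate:
$$\ell(\lfloor\lambda\Lambda\rfloor,\Lambda)+\ell(\lfloor\lambda\Lambda_c\rfloor,\Lambda_c)\ge nR-k.$$

In particular, if $R/L\to1/2$ as $P\to\infty$, then $k=o(nL)$, uniformly in $n$.

*Remark 4:* A cube of integer points contributes only $O(n)$ to the left side of property 4. Hence $\Lambda$ and $\Lambda_c$ cannot both be mere power levels. In the scheme of [6, Theorem 5], $\Lambda$ is the constellation and $\Lambda_c=\{0\}$. In the blind scheme of [9], $\Lambda_c$ is the jamming constellation and $\Lambda$ is a cube. □

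*Theorem 5:* Let $\Delta\ge1$, and consider either

- (a) a jamming scheme with $R\ge L/2-\Delta$ and $H(A_1|W)\le n\Delta$, or
- (b) any scheme with $R\ge2L/3-\Delta$.

Put $\kappa=c\,n\Delta\log(2n\Delta)$. There are a single lattice code $\mathcal P$ of rank at most $\kappa$ and functions $T_j$ of $A_j$ for which (7) holds.

Thus each rounded input is a nearly uniform codeword of $\mathcal P$ plus an offset, and the entropy of the offset does not grow with $P$.

*Remark 5:* The randomization condition in (a) holds whenever $W_1=X_1$. A constant $\Delta$ does occur. For a quadratic irrational $\lambda$, let both inputs have independent coordinates uniform on $P^{1/4}\{0,\dots,\lfloor P^{1/4}\rfloor-1\}$. Liouville's inequality gives a constant minimum distance at the receiver, and at most one bit leaks per channel use. □

## IV. SECRECY RATE WITH GAUSSIAN RANDOM CODES

*Proof of Theorem 2:* Let $p=\max\{1,|\lambda|\}$ and $q=\min\{1,|\lambda|,\sqrt b\}$, so that $R_G=\log(p/q)$.

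For the converse, if $\sqrt b>p$ we lower the receiver's noise level to $p$. This cannot decrease $R$, and it changes neither $p$ nor $q$. We may therefore assume that $1$, $|\lambda|$ and $\sqrt b$ all lie in $[q,p]$.

Apply Theorem 1 to the index law of the Gaussian node, and to each of its conditional laws given that node's message. The total failure probability is at most $(2^{Bn}+1)2^{-n^2}\le2^{-n}$. Raising the noise level to $p$ and using (3), we have
$$h(Y_1)\le n\log p+h\!\left(\tfrac1pX_1+\tfrac\lambda pX_2+Z\right)\le n\log p+h(Y_2)+O(n^{7/8}\log n). \tag{12}$$
Lowering the noise level to $q$ gives
$$h(Y_1|W)\ge n\log q+h\!\left(\tfrac1qX_1+\tfrac\lambda qX_2+Z\,\Big|\,W\right)\ge n\log q+h(Y_2|W)-O(n^{7/8}\log n). \tag{13}$$
In (13), we use (3) for each value of $W$, given which the inputs remain independent. The values for which the other node's conditional energy exceeds $n^2$ have probability at most $P/n$, and for those we use (4). Subtracting (13) from (12) proves part 1.

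For part 2, let the two nodes add artificial Gaussian noise of powers $Q_1$ and $Q_2$. The noise variances become
$$s_1=b+Q_1+\lambda^2Q_2,\qquad s_2=1+Q_1+Q_2.$$
By taking $Q_1=Q_2=0$, or making one of them large, we can bring $s_1/s_2$ arbitrarily close to $q^2$. With no further jamming, Gaussian wiretap codes [3] approach $\frac12\log(s_2/s_1)$ at high power. This gives $\log(1/q)$.

Next, let the jammer also use a Gaussian codebook of power $P_2$, decoded by the receiver. By [5, Theorem 3], if the message power $P_1$ satisfies $P_1+s_1\le\lambda^2s_2$, the rate
$$\tfrac12\log\left(1+\frac{P_1}{s_1}\right)-\tfrac12\log\left(1+\frac{P_1}{s_2+P_2}\right)$$
is achievable. When $|\lambda|>1$, take $P_1=\lambda^2s_2-s_1$ and $P_2\to\infty$. This gives $\log(|\lambda|/q)$. The larger of the two rates is $R_G$. ∎

*Remark 6:* $R_G$ equals the power-unconstrained rate of [5, Lemma 2] unless $b>1$ and $ab>1$. In that case, artificial noise at the transmitter improves on it. When $\lambda=-1$ and $b\ge1$, we have $R_G=0$, although [6, Theorem 7] gives a positive secure degree of freedom. □

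## V. STRUCTURE OF NEAR-OPTIMAL SCHEMES

In this section, implied constants depend only on $a$ and $b$.

### A. Rounding

If two integer vectors satisfy $\|U'-\alpha U\|_\infty=O(1)$ for a fixed $\alpha\ne0$, each determines the other up to $O(n)$ bits. Hence $H(\lfloor\lambda Y\rfloor)=H(Y)+O(n)$, and
$$\ell(\lfloor\lambda X\rfloor,\lfloor\lambda Y\rfloor)=\ell(X,Y)+O(n),\qquad\ell(\lfloor X/\lambda\rfloor,Y|W)=\ell(X,\lfloor\lambda Y\rfloor|W)+O(n). \tag{14}$$

Put $A_2'=\lfloor\lambda A_2\rfloor$, $I_1=I(W;A_1+A_2')$ and $I_2=I(W;A_1+A_2)$. For $D=A_1+A_2'$, we have $E\|Y_1-D\|^2=O(n)$. Therefore $H(D|Y_1)=O(n)$ and $I(W;Y_1|D)\le h(Y_1-D)-h(\sqrt bZ_1)=O(n)$. The same holds at the eavesdropper, so
$$r:=I_1-I_2=nR+O(n). \tag{15}$$
By the power constraint, $A_1$, $A_2$ and $A_1+A_2'$ each have entropy at most $nL+O(n)$.

### B. Nested Approximate Lattice Codes

We first retain the terms that are discarded in the converse of [8]. For a jamming scheme, $I_1=H(A_1+A_2')-H(A_2')-\ell(A_1,A_2'|W)$. Hence
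$$r\le nL-H(A_2)-\ell(A_1,A_2'|W)-I_2+O(n). \tag{16}$$
The Markov chain $W-A_1-(A_1+A_2)$ gives
$$I(W;A_1)-I_2\le H(A_1|A_1+A_2)=H(A_2)-\ell(A_2,A_1),$$
and so
$$r\le H(A_2)-\ell(A_2,A_1)-[I(W;A_1)-I_1]. \tag{17}$$
Suppose that $R\ge L/2-\Delta$ with $\Delta\ge1$. Adding (16) and (17), we find
$$\ell(A_2,A_1)+\ell(A_1,A_2'|W)+I_2+[I(W;A_1)-I_1]=O(n\Delta), \tag{18}$$
where all four terms are nonnegative. The same two inequalities show that $r$ and $H(A_2)$ are both $nL/2+O(n\Delta)$. With (18), this gives
$$H(A_2)=nL/2+O(n\Delta),\qquad I(W;A_1)=nL/2+O(n\Delta). \tag{19}$$

*Proof of Theorem 4:* Take $m=\lfloor\frac12\log(L/\Delta)\rfloor\ge1$ and $d=O(n\Delta)$ in Lemma 2. The error in that lemma is then $O(k_0)$, where $k_0=nL/\log(L/\Delta)$.

By (18), the lemma applies to $(X,Y)=(A_2,A_1)$ without conditioning, and yields $\Lambda$. By (18) and (14), it applies to $(X,Y)=(\lfloor A_1/\lambda\rfloor,A_2)$ conditioned on $W$, and yields $\Lambda_c$. Using (14) once more, we obtain that
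$$\ell(A_2,\Lambda),\quad\ell(\Lambda,A_1),\quad\ell(A_1,\lfloor\lambda\Lambda_c\rfloor|W),\quad\ell(\Lambda_c,A_2) \tag{20}$$
are all $O(k_0)$. Also $\ell(\Lambda_c,\Lambda)\le\ell(\Lambda_c,A_2)+\ell(A_2,\Lambda)$. This proves properties 1 and 2.

By (20) and the second inequality in (6), we have, up to $O(k_0)$ at each step,
$$H(A_1|W)\le\log|\Lambda_c|\le H(A_2)\le\log|\Lambda|\le H(A_1).$$
Property 3 now follows from (19).

Finally, expand $r$ into four entropies, and use $H(A_1+A_2)\ge H(A_1)$ and $H(A_1+A_2'|W)\ge H(A_2)-O(n)$. This gives
$$r\le\ell(A_2',A_1)+\ell(A_1,A_2|W)+O(n).$$
By (6),
$$\ell(A_2',A_1)\le\ell(A_2',\lfloor\lambda\Lambda\rfloor)+\ell(\lfloor\lambda\Lambda\rfloor,\Lambda)+\ell(\Lambda,A_1),$$
$$\ell(A_1,A_2|W)\le\ell(A_1,\lfloor\lambda\Lambda_c\rfloor|W)+\ell(\lfloor\lambda\Lambda_c\rfloor,\Lambda_c)+\ell(\Lambda_c,A_2).$$
On each right side, the first and last terms are $O(k_0)$ by (14) and (20). This proves property 4. ∎

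### C. True Lattice Codes

*Proof of Theorem 5:* Put
$$e=\ell(A_1,A_2)+\ell(A_2,A_1)=2H(A_1+A_2)-H(A_1)-H(A_2).$$
By Lemma 3, it suffices to show that $e=O(n\Delta)$.

In case (a), (19) gives $H(A_1)\le I(W;A_1)+n\Delta=H(A_2)+O(n\Delta)$. Hence $e=2\ell(A_2,A_1)+H(A_1)-H(A_2)=O(n\Delta)$ by (18).

In case (b), let $\mu=\max\{H(A_1|W),H(A_2|W)\}$. The inputs are independent given $W$, so
$$r\le nL-\mu-I_2+O(n). \tag{21}$$
Moreover,
$$r\le I(W;A_1,A_2)-I_2\le H(A_1,A_2|A_1+A_2)=H(A_1+A_2)-e\le I_2+2\mu-e. \tag{22}$$
Adding twice (21) to (22) gives $3r\le2nL-e+O(n)$. Hence $e=O(n\Delta)$. ∎

## VI. CONCLUSION

In this work, we showed that the secrecy gain of structured codes on real two-user Gaussian channels is inherent. A Gaussian random code in the sense of Definition 1, at either node, limits the secrecy rate to $R_G$, and this limit is exact. A positive secure degree of freedom forces Fourier peaks at the jammer, and the value $1/2$ forces a nested coset structure. The restriction to real gains matters, since Gaussian signaling succeeds when the cross ratio is not real [6, Theorem 10].

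We have not proved that every optimal code is close to a true lattice code. Theorem 4 holds at every blocklength but gives approximate lattice codes, and Theorem 5 is informative only when $\Delta\log(2n\Delta)=o(\log P)$. The polynomial Freiman–Ruzsa conjecture over the integers [20, Conjecture 1.5] would remove the logarithm from Theorem 5 and give true lattice codes in Theorem 4.

## APPENDIX A
## PROOF OF THEOREM 1

Implied constants depend only on $M$, $B$ and the four gains, and $n$ is large. Put $\tau=n^{7/8}$ and $\eta=n^{-1/8}$. For $U$ with density or mass function $p_U$, write $\imath(U)=-\log p_U(U)$. We call $U$ *flat* if $\imath(U)$ is within $\tau$ of its mean with probability at least $1-\eta$.

Let $G_j\sim\mathcal N(0,\Sigma_j)$ be fresh independent vectors. For $\mathcal S\subseteq\{1,\dots,M\}$, define
$$N_{\mathcal S}=\alpha X+\beta\Big(G_0+\sum_{j\ge1,\ j\notin\mathcal S}G_j\Big)+Z.$$
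Let $f_{\mathcal S}$ be its density, and put
$$h_{\mathcal S}=h(N_{\mathcal S}),\qquad H_{\mathcal S}=H(V_{\mathcal S}),\qquad F(\mathcal S)=H_{\mathcal S}+h_{\mathcal S}.$$
Every density below is at most 1, because it includes the noise $Z$.

### A. An Entropy Formula in the Flat Case

*Lemma 4:* Suppose that every $V_{\mathcal S}$ is flat. With probability $1-2^{-\Omega(n^3)}$ over the codewords, the following holds for all $X$ such that $E\|X\|^2\le n^3$ and every $N_{\mathcal S}$ is flat:
$$h(\alpha X+\beta J+Z)=\min_{\mathcal S}F(\mathcal S)+O(\tau\log n). \tag{23}$$

*Proof:* Write $Y=\alpha X+\beta J+Z$, and let $\gamma_j$ be the law of $\beta G_j$. For nonnegative weights $\pi$ on the values of $V_{\mathcal T}$, define the signed measure
$$e_\pi=\sum_i\pi(i)\mathop{\ast}_{j\in\mathcal T}\big(\delta_{\beta c_j(i_j)}-\gamma_j\big).$$
Its total variation is at most $2^M\|\pi\|_1$.

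For disjoint $\mathcal S,\mathcal T$, let $\pi_{v,\mathcal T}$ be the law of $V_{\mathcal T}$ given $V_{\mathcal S}=v$. Put $\tilde Y=Y-\beta\sum_{j\in\mathcal S}c_j(V_j)$. Write each point mass as $\gamma_j+(\delta-\gamma_j)$ and expand. Given $V_{\mathcal S}=v$, the density of $\tilde Y$ is then
$$\sum_{\mathcal T\subseteq\mathcal S^c}f_{\mathcal S\cup\mathcal T}*e_{\pi_{v,\mathcal T}}. \tag{24}$$
The term with $\mathcal T=\emptyset$ is $f_{\mathcal S}$.

*Step 1: A property of the codebook.* Put $t=H_{\mathcal S\cup\mathcal T}-H_{\mathcal S}-2\tau$. Let $\pi'$ be $\pi_{v,\mathcal T}$ with all weights above $2^{-t}$ deleted. By flatness, the deleted mass has mean at most $2\eta$ over $v$. Also $\|\pi'\|_2\le2^{-t/2}$. We claim that, with the stated probability, all codewords have norm at most $n^2$ and
$$\sup_\xi|\hat e_{\pi'}(\xi)|\,e^{-\|\xi\|^2/(2n^3)}\le2^{\tau-t/2}\quad\text{for all }\mathcal S,\mathcal T,v. \tag{25}$$

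Since $\Sigma_j\preceq Bn\mathbf I$, the norm bound fails with probability $2^{-\Omega(n^3)}$. For fixed $\xi$,
$$\hat e_{\pi'}(\xi)=\sum_i\pi'(i)\prod_{j\in\mathcal T}\varepsilon_j(i_j),$$
where the $\varepsilon_j(i)$ are independent, centered and bounded by 2 in modulus. For such variables and $p\ge2$, Khintchine's inequality gives $\|\sum_ia_i\varepsilon_j(i)\|_p\le C\sqrt p\,\|a\|_2$. Applying it to one layer at a time, together with Minkowski's inequality in $L^{p/2}$, yields
$$\|\hat e_{\pi'}(\xi)\|_p\le(C\sqrt p)^M\,2^{-t/2}.$$
Take $p=n^4$. By Markov's inequality, twice this bound is exceeded with probability at most $2^{-n^4}$.

Now take a union bound over the $2^{O(n)}$ triples $(\mathcal S,\mathcal T,v)$ and over a $2^{-2n^2}$-net of the ball $\|\xi\|\le n^3$. The net has $2^{O(n^3)}$ points. Under the norm bound, $\hat e_{\pi'}$ is $O(n^2)$-Lipschitz, so passing from the net to the ball costs at most $2^{-n^2}$. Outside the ball, the expression in (25) is at most $2^Me^{-n^3/2}$. Since $t\le MBn$ and $2^\tau$ exceeds every polynomial in $n$, the claim follows. This event does not involve $X$.

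*Step 2: A mixing estimate.* For every set $\mathcal A\subset\mathbf R^n$ of finite volume $|\mathcal A|$, we claim that
$$E_v\left|\int_{\mathcal A}f_{\mathcal S\cup\mathcal T}*e_{\pi_{v,\mathcal T}}\right|\le O(\eta)+\left(|\mathcal A|\,2^{H_{\mathcal S}-F(\mathcal S\cup\mathcal T)+5\tau}\right)^{1/2}. \tag{26}$$
Write $f=f_{\mathcal S\cup\mathcal T}$, and make three changes in turn.

1) Replace $\pi_{v,\mathcal T}$ by $\pi'$. The mean cost is at most $2^{M+1}\eta$.

2) Convolve with $\mathcal N(0,n^{-3}\mathbf I)$. Since $f$ includes the noise $Z$, a shift by $x$ moves it by at most $\|x\|$ in $L^1$. The cost is at most $2^M/n$.

3) Replace $f$ by its restriction $f'$ to the set where $f\le2^{-h_{\mathcal S\cup\mathcal T}+\tau}$. By flatness, the cost is at most $2^M\eta$.

By Cauchy–Schwarz, Plancherel and (25), the remaining integral is at most $|\mathcal A|^{1/2}\,2^{\tau-t/2}\|f'\|_2$. Since $\|f'\|_2^2\le2^{-h_{\mathcal S\cup\mathcal T}+\tau}$, this proves (26).

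*Step 3: The lower bound.* Let $F_*=\min F$, which is $O(n\log n)$. Take $\mathcal S=\emptyset$ and $\mathcal A=\{p_Y>2^{-F_*+6\tau}\}$, so that $|\mathcal A|\le2^{F_*-6\tau}$. Summing (26) over all $\mathcal T$ gives $\Pr(Y\in\mathcal A)=O(\eta)$. Since $\imath(Y)\ge0$,
$$h(Y)\ge(1-O(\eta))(F_*-6\tau)=F_*-O(\tau\log n).$$

*Step 4: The upper bound.* Choose $\mathcal S$ to minimize $F(\mathcal S)-7\tau|\mathcal S|$. Then $F(\mathcal S)\le F_*+7M\tau$, and $F(\mathcal S\cup\mathcal T)\ge F(\mathcal S)+7\tau$ for every nonempty $\mathcal T\subseteq\mathcal S^c$.

Take $\mathcal A=\{f_{\mathcal S}\ge2^{-h_{\mathcal S}-\tau}\}$. It has volume at most $2^{h_{\mathcal S}+\tau}$ and $f_{\mathcal S}$-mass at least $1-\eta$. By (26), each other term of (24) contributes $O(\eta)$ on average. Hence $\theta=\Pr(\tilde Y\notin\mathcal A)=O(\eta)$. Conditioning on whether $\tilde Y\in\mathcal A$ gives
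$$h(\tilde Y)\le1+h_{\mathcal S}+\tau+\frac{\theta n}{2}\log\frac{2\pi e\,E\|\tilde Y\|^2}{\theta n}\le h_{\mathcal S}+O(\tau\log n),$$
because $E\|\tilde Y\|^2=O(n^4)$. Finally, $h(Y)\le H_{\mathcal S}+h(\tilde Y)$. ∎

### B. Reduction to the Flat Case

Let $N$ be any of the vectors $N_{\mathcal S}$, for either pair of gains. It is a multiple of $X$ plus a Gaussian vector $G$ of some covariance $\Sigma$. Its density $f$ satisfies $-\nabla\ln f(N)=E[\Sigma^{-1}G|N]$. Put $\psi=E[\imath(N)|X]$. The Gaussian Poincaré inequality and Jensen's inequality give
$$E(\imath(N)-\psi)^2\le(\log e)^2\,E[G^T\Sigma^{-1}G]=O(n).$$
Also $\psi\ge0$ and $E\psi=h(N)=O(n\log n)$. Let $K$ list the integers $\lfloor\psi\rfloor$ for all these $N$. Then $K$ is a function of $X$, and $H(K)=O(\log n)$.

An information density has mean absolute value at most the mutual information plus 3. Thus conditioning on $K$ changes $\imath(N)$ by at most $H(K)+3$ in $L^1$. The conditional version of $\imath(N)$ is therefore within $O(\sqrt n)$ in $L^1$ of a function of $K$, and hence of its own conditional mean.

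By Markov's inequality, outside a set of values of $K$ of probability $O(n^{-1/4})$, all these conditional $L^1$ deviations are at most $n^{3/4}$, and $E[\|X\|^2|K]\le n^3$. Given such a value, every $N$ is flat.

In the same way, let $K'$ list the integers $\lfloor\imath(V_{\mathcal S})\rfloor$. Then $H(K')=O(\log n)$, and every $V_{\mathcal S}$ is conditionally flat outside a set of values of $K'$ of probability $O(n^{-1/4})$. The variable $K'$ depends on neither $X$ nor the codewords, and it takes $2^{O(n)}$ values. So, with probability at least $1-2^{-n^2}$, Lemma 4 holds for all its good values and both pairs of gains.

Each $h_{\mathcal S}$ is a nondecreasing function of $|\alpha|$ by degradedness. It is a nondecreasing function of $|\beta|$ because increasing $|\beta|$ adds independent Gaussian noise. Hence (23) proves (3) conditionally on each good pair $(K,K')$. By (4), the other pairs contribute $O(n^{3/4})$. Removing the conditioning costs $H(K)+H(K')=O(\log n)$. This completes the proof of Theorem 1.

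## APPENDIX B
## PROOFS OF LEMMAS 1–3

### A. Results from Additive Combinatorics

We use four known results. The first holds for finite $\Gamma\subset\mathbf Z^n$, as does the last.

- **(F1)** (Plünnecke–Ruzsa [22].) If $|\Gamma-\Gamma|\le2^k|\Gamma|$, then $|\Gamma+\Gamma|\le2^{2k}|\Gamma|$ and $|\Gamma+\Gamma-\Gamma-\Gamma|\le2^{4k}|\Gamma|$.
- **(F2)** ([19, Lemma 1.1].) If $Y$ is independent of $(X,X')$, then $H(X-X')\le H(X-Y)+H(Y-X')-H(Y)$.
- **(F3)** ([19, Proposition 1.2], after changes of sign.) Put $d(X,Y)=\frac12[\ell(X,Y)+\ell(Y,X)]$. For finitely supported $X,Y$, there is a finite nonempty $\Gamma$ with $d(\Gamma,Y)\le6d(X,Y)+1$ and $|\Gamma-\Gamma|\le2^{12d(X,Y)+2}|\Gamma|$.
- **(F4)** ([20, Theorem 1.4], in $\mathbf Z^n$.) If $|\Gamma+\Gamma|\le2^k|\Gamma|$ with $k\ge1$, then $\Gamma\subseteq\mathcal F+\mathcal P_0$ for a finite set $\mathcal F$ and a lattice code $\mathcal P_0$. The rank of $\mathcal P_0$, $\log|\mathcal F|$ and $\log(|\mathcal P_0|/|\Gamma|)$ are all at most $O(k\log2k)$.

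With larger additive constants, (F3) extends to all vectors of finite entropy by truncation, because $H(X\mathbf 1\{\|X\|>\rho\})\to0$ as $\rho\to\infty$.

### B. The Proofs

*Proof of Lemma 1:* Choose a maximal family of disjoint translates of $\Gamma$ in $\mathbf Z^n$. The set $X+\Gamma$ meets one of them, say $T+\Gamma$, so $g=X-T\in\Gamma-\Gamma$. Let $U,U'$ be independent and uniform on $\Gamma$. By disjointness, $H(T+U)=H(T)+\log|\Gamma|$. Apply (F2) with $X'=g-U$ and $Y=-U'$, and then (F1):
$$H(T+U)\le H(X+U')+H(U-U'-g)-\log|\Gamma|\le\log|\Gamma|+5k.$$
∎

*Proof of Lemma 2:* We use the pigeonhole argument on iterated sums from the asymmetric Balog–Szemerédi–Gowers theorem [22]. Take independent copies of $(W,X)$. Let $S_t$ be the sum of the first $t$ copies of $X$, and put $\varphi(t)=H(S_t|W^t)$. This function is nonnegative and nondecreasing. Repeated use of (5) gives
$$\varphi(t)\le H(Y+S_t|W^t)\le H(Y)+td.$$
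Hence some $t\in\{1,2,4,\dots,2^{m-1}\}$ satisfies
$$\varphi(2t)-\varphi(t)\le k_0:=(H(Y)+2^md)/m.$$

Let $S^w$ have the law of $S_t$ given $W^t=w$. Averaging over independent $w$ and $w'$, we have
$$E\,d(S^{w'},S^w)=\varphi(2t)-\varphi(t),\qquad E\,\ell(X,S^w|W)=\varphi(t+1)-\varphi(t),\qquad E\,\ell(S^w,Y)\le td.$$
The three quantities being averaged are nonnegative. So, for some $w,w'$, each is at most $2k_0+2^md$. By (F3) and (F1), there is an $O(k_0+2^md)$-approximate lattice code $\Gamma$ with $d(\Gamma,S^w)=O(k_0+2^md)$. Both conclusions follow from (6), with $S^w$ as the intermediate vector. ∎

*Proof of Lemma 3:* By (F3), (F1) and (6), there is an $O(k)$-approximate lattice code $\Gamma$ with $d(A_j,\Gamma)=O(k)$ for $j=1,2$. Take $\mathcal F$ and $\mathcal P_0=\mathbf G(\mathbf Z^m\cap\mathcal K)$ from (F4), and put $\mathcal P=\mathbf G(\mathbf Z^m\cap2\mathcal K)$. Then $\Gamma-\Gamma\subseteq\mathcal F-\mathcal F+\mathcal P$.

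A volume argument covers $2\mathcal K$ by $9^m$ translates of $\mathcal K/2$. Two integer points in the same translate differ by a point of $\mathbf Z^m\cap\mathcal K$. Hence $|\mathcal P|\le9^m|\mathcal P_0|$.

Lemma 1 writes $A_j$ as an offset of entropy $O(k)$ plus a point of $\Gamma-\Gamma$. Move the $\mathcal F-\mathcal F$ part of that point into the offset. This gives $A_j-T_j\in\mathcal P$ with $H(T_j)=O(k\log2k)$. Finally, by (6),
$$H(A_j-T_j)\ge H(A_j)-H(T_j)\ge\log|\Gamma|-O(k\log2k)\ge\log|\mathcal P|-O(k\log2k).$$
∎

## APPENDIX C
## PROOF OF THEOREM 3

Write $J=X_2$ and $r_j=I(J;J+G_j)$. Let $2^S$ be the supremum over $\xi$ of the left side of (11) divided by the sum on its right side. It suffices to show that
$$nR\le2S+O(n+m\log2nL). \tag{27}$$

Put $Y^{(\alpha)}=\alpha X+J+\sqrt2Z$. By (1), we may replace $Y_1$ and $Y_2$ by $Y^{(1/\lambda)}$ and $Y^{(1)}$, at a cost of $O(n)$ in each entropy in (9). Here $X$ is either $X_1$, or $X_1$ conditioned on a value of $W$.

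Fix $\alpha\in\{1,1/\lambda\}$ and $G=G_j+Z$, with covariance $\Sigma$. Let $p_t$ be the density of $\alpha X+\sqrt t\,G$. Comparing the Gaussian kernels gives
$$p_{2t}(y+g)\ge2^{-n/2}e^{-g^T\Sigma^{-1}g/(2t)}p_t(y). \tag{28}$$
Put $\psi=-\log p_2(\alpha X)\ge0$. With $t=1$, (28) gives $E\psi\le h(\alpha X+G)+2n$. Let $K$ list the $2m$ integers $\lfloor\psi\rfloor$. Then $H(K)=O(m\log2nL)$. By concavity, this also holds on average over $W$ in the conditional case.

Fix a value $z$ of $K$, on which $\lfloor\psi\rfloor=s$. Bounding entropy by cross entropy with respect to $p_4$, and using (28) with $t=2$, we get $h(\alpha X+G|z)\le s+2n$. On the other hand,
$$\|p_{\alpha X+G|z}\|_2^2\le\frac{E[p_2(\alpha X)|z]}{\Pr(z)}\le\frac{2^{-s}}{\Pr(z)}.$$
By Plancherel and the definition of $S$,
$$\|p_{Y^{(\alpha)}|z}\|_2^2\le2^S\sum_j2^{-r_j}\|p_{\alpha X+G_j+Z|z}\|_2^2.$$

Put $\Phi_\alpha(z)=\min_j[r_j+h(\alpha X+G_j+Z|z)]$. A density $p$ has entropy at least $-\log\|p\|_2^2$, so
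$$h(Y^{(\alpha)}|z)\ge\Phi_\alpha(z)-S-\log m-2n+\log\Pr(z).$$
In the other direction, adding $G_j$ to $Y^{(\alpha)}$ and then revealing $J$ gives
$$h(Y^{(\alpha)}|z)\le\min_j\left[r_j+h(\alpha X+G_j+\sqrt2Z|z)\right]\le\Phi_\alpha(z)+n/2.$$
By (1), $\Phi_1(z)=\Phi_{1/\lambda}(z)+O(n)$. Averaging over $z$, we obtain
$$\left|h(Y^{(1/\lambda)})-h(Y^{(1)})\right|\le S+\log m+2H(K)+O(n).$$
Applying this once without conditioning and once given $W$ proves (27), and with it Theorem 3.
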